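# The tractability frontier of two stage distributionally robust optimization with submodular ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A submodular ambiguity set combines marginal information on discrete random variables with lower bounds on their dependence. Natarajan, Padmanabhan and Ramachandra showed that such sets are tractable when the cost is a maximum of polynomially many supermodular functions, and asked which two stage problems are tractable. We give a classification for linear recourse with random costs and right-hand sides. The signs of the recourse data determine an integer $\tau$, the hedging number. When $\tau=0$, the problem is solvable exactly in polynomial time. For each fixed $\tau$, it is solvable to additive error in pseudo-polynomial time, although exact solution is NP-hard already for $\tau=1$. Our main result is the converse: no class of sign patterns with unbounded $\tau$ admits a pseudo-polynomial algorithm. This holds unconditionally for ambiguity sets given by oracles. For recursively enumerable classes, it holds under $\mathrm{FPT}\neq\mathrm{W}[1]$ when only supports, means, variances and covariance lower bounds are given. We also classify project networks. Assuming a circuit lower bound for the clique problem, a family of networks is tractable if and only if it has polynomially many paths.

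## 1 Introduction

We study the two stage distributionally robust problem
$$\min_{x\in\mathcal X}\ \max_{\mathbb P\in\mathcal P_{\rm sub}}\ \mathbb E_{\mathbb P}\big[g(x,\tilde\xi)\big].\tag{1.1}$$
The decision $x$ is taken first. After $\xi\in\mathbb R^N$ is observed, a recourse decision $y$ is taken, and the total cost is
$$g(x,\xi)=d'x+\min_{\underline y\le y\le\overline y}\Big\{\sum_{j\in[J]}c_j(y_j)+y'U\xi+\sum_{i\in[I]}p_i\big((Wy+V\xi+Tx)_i\big)\Big\}.\tag{1.2}$$
The functions $c_j,p_i:\mathbb R\to\mathbb R$ are convex and piecewise linear. We call $i\in[I]$ a constraint and $p_i$ its penalty. By exact penalization, (1.2) covers linear recourse problems with fixed matrices, random costs and right-hand sides, and bounded primal and dual solutions.

The distribution ranges over a *submodular ambiguity set*
$$\mathcal P_{\rm sub}=\Big\{\mathbb P\in\mathcal P\big(\textstyle\prod_{r\in[N]}\Xi_r\big)\ \Big|\ \mathbb E_{\mathbb P}[f_l(\tilde\xi)]\le\gamma_l,\ \forall l\in[L]\Big\},\tag{1.3}$$
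where each $\Xi_r\subset\mathbb R$ is finite and each $f_l$ is submodular. These sets were introduced by Natarajan, Padmanabhan and Ramachandra [18], who solved (1.1) in polynomial time when $g$ is listed as a maximum of supermodular functions. A recourse function is not given in this way, and it usually has exponentially many affine pieces. The concluding section of [18] asks for two stage problems that are nevertheless tractable.

Our contributions are as follows.

(a) *A parameter and an algorithm.* We define the hedging number $\tau$ of the sign pattern of $(W,V,U)$. Problem (1.1) is solvable exactly in polynomial time if $\tau=0$, and to additive error in pseudo-polynomial time for every fixed $\tau$.

(b) *A converse.* Every class of sign patterns with unbounded $\tau$ is intractable. The hedging number therefore determines which classes have pseudo-polynomial algorithms. When each constraint has its own random right-hand side, the classification holds for fixed matrices as well.

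(c) *The limit of exact solvability.* Adding one column to a network flow problem with random demands makes the worst-case expectation NP-hard to compute, although $\tau=1$.

(d) *Project networks.* The linear program in [18] treats each path of a project network separately. We show that, under a hardness assumption for the clique problem, no family of networks with superpolynomially many paths is tractable. The same holds for spanning trees, assignments and other 0-1 problems in standard form.

Section 2 discusses earlier work and Section 3 defines the hedging number. Section 4 contains (a)–(c), Section 5 contains (d), and Section 6 concludes. Appendix A gives the proofs, and Appendix B states the published results that they use.

### 1.1 Notations

We write $[N]=\{1,\dots,N\}$, use a prime for transposition and let $e_r$ be a unit vector. The set of distributions on $\Xi$ is $\mathcal P(\Xi)$. Tildes mark random quantities and are omitted in the proofs. A function $f$ is submodular if $f(\xi)+f(\chi)\ge f(\xi\wedge\chi)+f(\xi\vee\chi)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. It is supermodular if $-f$ is submodular. Paths do not repeat nodes.

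## 2 Two stage problems in distributionally robust optimization

With a known mean and covariance matrix, two stage problems with random right-hand sides are NP-hard [4]. With marginal information alone, much more is tractable. The worst-case expected duration can be computed efficiently on every project network [17, 5], and there are related results for appointment scheduling [15] and other linear programs [7]. Joint information on blocks of variables leads to both tractable and hard cases [9, 19].

For fixed marginals and a supermodular cost, the comonotonic distribution is the worst case. Algorithmic uses of this fact appear in [1, 2, 25]. The work closest to ours, apart from [18], is that of Long, Qi and Zhang [14], who characterize algebraically when a linear recourse function is supermodular. Together, [14] and [18] give polynomial time solvability for supermodular recourse, and our case $\tau=0$ belongs to this class. For such a cost and fixed marginals, however, lower bounds on dependence never change the worst case. They matter only for costs that are not supermodular, and we know of no earlier classification for these.

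Our explicit hardness results use only the *moment ambiguity set*
$$\mathcal Q_{\rm mom}=\Big\{\mathbb P\in\mathcal P\big(\textstyle\prod_r\Xi_r\big)\ \Big|\ \mathbb E[\tilde\xi_r]=\mu_r,\ \ \mathbb E[\tilde\xi_r^2]=S_{rr},\ \ \mathbb E[\tilde\xi_r\tilde\xi_{r'}]\ge S_{rr'}\ \ \forall r\ne r'\Big\}.\tag{2.1}$$
This is a special case of (1.3). It is the finite support version of the sets studied in [18, Section 5.2] and [6].

Several ideas are borrowed. Reading the signs of cross effects from a graph goes back to the theory of substitutes and complements in networks [11, 12]. Classifying arbitrary classes of structures under $\mathrm{FPT}\ne\mathrm W[1]$ follows Grohe [13]. Our converse depends on a packing theorem of Wollan [23]. The network in Theorem 4.4 resembles the ladders of [24, 8]. Hiding a perturbation from a submodular oracle and hashing a solution set are standard devices; see [21] and [22].

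## 3 Modeling recourse with a sign pattern

A *sign pattern* $G$ is an undirected graph with *random nodes* $r\in[N]$, *variable nodes* $j\in[J]$ and *constraint nodes* $i\in[I]$. Each edge joins nodes of different kinds and has a sign $\pm1$. An instance of (1.2) *conforms* to $G$ if each nonzero entry $W_{ij}$, $V_{ir}$ or $U_{jr}$ lies on an edge with the sign of that entry. Thus $G$ describes the structure of a model, while magnitudes, costs and the ambiguity set are its data.

A *link* is a path between two distinct random nodes that contains no other random node. Its sign is
$$(-1)^{\text{number of variable nodes on the link}}\times\text{product of its edge signs}.$$
A link of negative sign is a *hedging path*. Along such a path, an increase in one random variable lowers the marginal cost of the other.

The **hedging number** $\tau(G)$ is the smallest size of a set of random and constraint nodes that meets every hedging path. Variable nodes may not be used in this set.

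*Example 1 (Random demands).* Suppose $U=0$, $V\ge0$, and each column of $W$ has at most one positive and one negative entry. Then every link is positive and $\tau=0$. This covers transshipment, lot sizing and appointment scheduling.

*Example 2 (Random supplies and demands).* In a flow network, let constraint $i$ measure the shortage at node $i$. Each random demand enters one node with sign $+1$, and each random supply enters one node with sign $-1$. The hedging paths are the links from a supply to a demand. Hence $\tau$ is the smallest number of network nodes that separate the supplies from the demands. Two regions of any size joined through $k$ hubs have $\tau\le k$. Dependence information matters here. For $g=|\xi_1-\xi_2|$ and Bernoulli$(1/2)$ variables with correlation at least $\varrho$, the worst-case expectation is $(1-\varrho)/2$.

*Example 3 (Shared resources).* Adding $k$ arbitrary constraints raises $\tau$ by at most $k$. Any number of networks as in Example 1 that share $k$ capacities therefore have $\tau\le k$.

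*Example 4 (Random prices).* In a newsvendor model, the link from price through sales to demand is a hedging path. If each product has its own random price, $\tau$ is the number of products. If the prices are linear in $k$ common random factors, then $\tau\le k$.

*Example 5 (One recourse variable).* The cost $\min_y\sum_r p_r(\xi_r-y)$ has $\tau=N-1$, although its pattern is a tree.

## 4 Classification by the hedging number

We assume the following.

`Assumption (A1):` The sets $\Xi_r$ are finite and listed explicitly, $\mathcal X$ is a nonempty polytope, and all data are rational.

`Assumption (A2):` Each $f_l$ is submodular and has a polynomial time evaluation oracle.

`Assumption (A3):` The ambiguity set is nonempty.

The functions $c_j,p_i$ are given by their breakpoints, slopes and values at zero. Let $s$ be the encoding length of the instance. Let $M\ge1$ bound the absolute values of the data in (1.2), of the support points and of the coordinates of points in $\mathcal X$. An algorithm is *pseudo-polynomial* if it finds the optimal value to additive error $\epsilon\in(0,1]$ in time polynomial in $s$, $M$ and $1/\epsilon$.

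### 4.1 Solvability with a bounded hedging number

**Theorem 4.1.** *Suppose (A1)–(A3) hold and the instance conforms to a pattern with hedging number $\tau$. If $\tau=0$, then (1.1) is solvable exactly in polynomial time. In general, an $\epsilon$-optimal decision and the opt^{}imal value to within $\epsilon$ can be found in time $(sM/\epsilon)^{O(\tau+1)}$.*

The proof is in Appendix A. Two comments follow.

(a) The algorithm enumerates values of the random variables, and multipliers of the constraints, in a set that meets all hedging paths. This writes $g$, up to $\epsilon$, as a maximum of supermodular functions. The ambiguity set is not relaxed.

(b) Suppose $W$ is totally unimodular, $U=0$ and all slopes are integers. The dual objective of (1.2) then has kinks only where a multiplier $\pi_i$ or an entry of $W'\pi$ is an integer, so it has an integer maximizer. Enumerating integer multipliers solves (1.1) exactly in time $(sM)^{O(\tau+1)}$. This applies to Example 2 with integer slopes.

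### 4.2 Intractability with an unbounded hedging number

The next theorem is the main result.

**Theorem 4.2.** *Let $\mathcal G$ be any set of sign patterns on which $\tau$ is unbounded, and consider the instances that conform to a member of $\mathcal G$. The following hold even without a first stage decision.*

*(i) No deterministic algorithm that accesses the functions $f_l$ only by evaluation is pseudo-polynomial on these instances, even for $L=1$.*

*(ii) If $\mathcal G$ is recursively enumerable and $\mathrm{FPT}\ne\mathrm W[1]$, there is no pseudo-polynomial algorithm even for the moment ambiguity set (2.1).*

Theorems 4.1 and 4.2 show that, in either setting, a class of patterns has a pseudo-polynomial algorithm if and only if its hedging number is bounded. If independent copies of a model may be placed side by side, we also obtain a dichotomy for exact solution.

**Corollary 4.1.** *Let $\mathcal G$ be closed under disjoint unions. If no member has a hedging path, then (1.1) is solvable exactly in polynomial time. Otherwise it is NP-hard for the set (2.1), even with $M$ and $1/\epsilon$ bounded by a polynomial in $s$.*

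The hard instances in Theorem 4.2 use the freedom to choose the magnitudes of the matrix entries. This freedom is not needed when every constraint has its own random right-hand side. The *conflict graph* of $W$ joins two rows if some column has nonzero entries of the same sign in both.

**Theorem 4.3.** *Let $U=0$ and let $V$ be the identity. Then $\tau$ is the vertex cover number of the conflict graph of $W$. Both parts of Theorem 4.2 hold with $\mathcal G$ replaced by a set of fixed rational matrices $W$ on which this number is unbounded.*

The proofs are in Appendix A. We note three points.

(a) Theorem 4.2 rules out all algorithms in its two settings, not only those that decompose $g$ into supermodular functions.

(b) A large hedging number need not give many disjoint hedging paths, as Example 5 shows. The proof finds either many disjoint hedging paths or trees with many leaves that branch only at variable nodes. Both structures let the cost turn lower bounds on covariances into equalities.

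(c) The proof of (i) shows that the exponent in the running time must be at least of order $\tau^{1/4}$ on every pattern with large $\tau$.

### 4.3 Exact solution with hedging number one

The dependence on $1/\epsilon$ in Theorem 4.1 cannot be made logarithmic unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.4.** *Computing the worst-case expectation over (2.1) is NP-hard for instances with $\tau=1$, whether exactly or to an accuracy given in binary. This holds when each random variable takes two values, $U=0$, $V$ is the identity, and $W$ is a network matrix with one additional column, whose two nonzero entries equal $1$.*

Here a network matrix has at most one $+1$, at most one $-1$ and no other nonzero entry in each column. The proof is in Appendix A. Without the additional column, the problem is solvable in polynomial time by Example 1.

## 5 Project networks and other 0-1 problems

Section 4 treats the recourse costs as input. We now fix the entire cost function and let only the ambiguity set vary. For $\Pi\subseteq\{0,1\}^N$, let
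$$g(\xi)=\max_{\pi\in\Pi}\xi'\pi .$$
Call $\Pi$ *level* if $w'\pi$ is constant on $\Pi$ for some vector $w>0$.

The start-to-end paths of a project network form a level set: number the nodes in topological order and give the arc $(a,b)$ weight $b-a$. Spanning trees, matroid bases and perfect matchings are level. By Farkas' lemma, so is any set of 0-1 points of a bounded polyhedron $\{\pi\ge0\mid A\pi=b\}$.

**Theorem 5.1.** *Let $\Pi$ be level, and let $n,k\ge2$ satisfy $|\Pi|>2^{k^2}(2n)^{2k}$. There is an advice string of length polynomial in $N$ and $n$, depending only on $\Pi,n,k$, with the following property. From this string and any graph $H$ on $n$ vertices, one can compute in polynomial time a number $\rho_0$ and a set (2.1) with nonnegative supports such that*
$$H\text{ has a }k\text{-clique}\iff \mathbb E_{\mathbb P}[g(\tilde\xi)]\ge\rho_0\ \text{ for some }\mathbb P\in\mathcal Q_{\rm mom}.$$
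*The polynomials do not depend on $k$ or $\Pi$.*

The theorem is unconditional. To apply it to arbitrary families, we use a nonuniform hardness assumption.

`Assumption (C):` For every $c$ there is a $k$ such that, for all large $n$, no Boolean circuit of size $n^c$ detects $k$-cliques in graphs on $n$ vertices.

By the usual grouping of clauses, (C) holds if 3-SAT with $t$ clauses needs circuits of size $2^{\Omega(t)}$ for all large $t$.

**Corollary 5.1.** *Assume (C). For any family of project networks, the worst-case expected duration over (2.1) is computable in polynomial time if and only if the number of paths is bounded by a polynomial in the number of activities. The "only if" part holds for every family of level sets with descriptions of polynomial length.*

The proofs are in Appendix A. Two comments follow.

(a) Without the covariance bounds, the problem is tractable on every network [17, 5]. The hardness is caused by the dependence information.

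(b) The level condition cannot simply be dropped. The set $\Pi=\{0,1\}^N$ is large, but it gives a separable cost.

## 6 Conclusion

Bounded hedging number characterizes the classes of sign patterns for which two stage problems with submodular ambiguity have pseudo-polynomial algorithms. For project networks, tractability is characterized by the number of paths.

Three questions remain open. The best exponent is known only to lie between order $\tau^{1/4}$ and order $\tau$. Among classes with bounded positive $\tau$, we have not determined which are solvable exactly in polynomial time. Finally, fixed matrices with deterministic constraints may have cancellations that a sign pattern does not record, and Theorem 4.3 does not cover them.

## Appendix

### Appendix A: Proofs

The results (B1)–(B6) are stated in Appendix B. In every reduction below, a yes-instance produces a nonempty ambiguity set. By (B2) we may first reject instances whose set is empty, so (A3) holds in all remaining cases.

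Give each edge $e$ of a pattern the label
$$\lambda(e)=2\cdot\mathbf 1[e\text{ is negative}]+\mathbf 1[e\text{ is incident to a variable node}]\in\mathbb Z_4 .$$
Each variable node on a link lies on two of its edges, and no edge joins two variable nodes. Hence the labels on a link sum to $2$ if it is a hedging path, and to $0$ otherwise.

**Lemma A.1.** *If the instance conforms to a pattern without hedging paths, then $g(x,\cdot)$ is supermodular on $\mathbb R^N$.*

*Proof.* Substitute out the variables with $\underline y_j=\overline y_j$. Mollify $c_j$ and $p_i$ at scale $\delta>0$. Add $\delta t^2$ to $p_i(t)$, and add $-\delta\log\big((t-\underline y_j)(\overline y_j-t)\big)$ to $c_j(t)$. The resulting costs converge pointwise to $g$ as $\delta\downarrow0$, and pointwise limits preserve supermodularity. We may therefore assume that the functions are smooth with positive second derivatives and that the minimizer is interior. It is then unique, and it is smooth in $\xi$ by the implicit function theorem.

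The optimality conditions are
$$\nabla c(y)+U\xi+W'\pi=0,\qquad \pi=\nabla p(Wy+V\xi+Tx).$$
Let $D_c$ and $D_p$ be the positive diagonal matrices of second derivatives, and put
$$K=\begin{pmatrix}D_c&W'\\ W&-D_p^{-1}\end{pmatrix},\qquad B=\begin{pmatrix}U\\ V\end{pmatrix}.$$
Differentiation shows that $(y,\pi)$ has Jacobian $-K^{-1}B$. Since $\nabla_\xi g=U'y+V'\pi$, we obtain $\nabla^2_\xi g=-B'K^{-1}B$.

By Schur complements, a principal submatrix of $K$ with $t$ constraint indices has a nonzero determinant of sign $(-1)^t$. For $r\neq r'$, formula (B5) gives
$$\frac{\partial^2g}{\partial\xi_r\,\partial\xi_{r'}}=\sum_{u,v}\ \sum_{P}(-1)^{|P|}\,B_{ur}B_{vr'}\Big(\prod_{e\in P}K_e\Big)\frac{\det K_{-P}}{\det K},$$
where $P$ runs over the paths from $u$ to $v$ through variable and constraint nodes. The ratio of determinants has sign $(-1)^t$, where $t$ counts the constraint nodes of $P$. Each nonzero term therefore has the sign of the link $r,P,r'$, which is positive. ∎

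**Proof of Theorem 4.1.**

*Step (1): Finding a set that meets all hedging paths.* Replace each edge $e$ by a path of length $4+\lambda(e)$. For each pair of random nodes, delete the other random nodes and apply (B4). This tests for hedging paths in polynomial time. Trying sets in order of size, we find a set $Z$ of at most $\tau$ random and constraint nodes that meets all hedging paths, in time $s^{O(\tau+1)}$. Let $Z_1$ be its random nodes and $Z_2$ its constraint nodes.

*Step (2): Approximation by supermodular functions.* For $i\in Z_2$, let $\Gamma_i\subseteq[-M,M]$ be the interval between the extreme slopes of $p_i$. Then
$$p_i(t)=\max_{\pi_i\in\Gamma_i}\big(\pi_it-p_i^*(\pi_i)\big).$$
The conjugate $p_i^*$ is $M$-Lipschitz on $\Gamma_i$, because its slopes are the breakpoints of $p_i$.

Fix a number $B_0$ of polynomial encoding length with $|g|\le B_0/2$ on $\mathcal X\times\prod_r\Xi_r$. For $a\in\prod_{r\in Z_1}\Xi_r$, let $\xi^a$ be $\xi$ with its $Z_1$ coordinates replaced by $a$. For $\pi\in\prod_{i\in Z_2}\Gamma_i$, define
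$$g_{a,\pi}(x,\xi)=d'x-B_0\sum_{r\in Z_1}\mathbf 1[\xi_r\ne a_r]+\min_{\underline y\le y\le\overline y}\Big\{\sum_jc_j(y_j)+y'U\xi^a+\sum_{i\notin Z_2}p_i(t_i)+\sum_{i\in Z_2}\big(\pi_it_i-p_i^*(\pi_i)\big)\Big\},$$
where $t=Wy+V\xi^a+Tx$.

This function is convex in $x$, and linear programming gives its values and subgradients. As a function of $\xi$, it is a separable function plus a recourse function that conforms to the pattern with $Z$ deleted. By Lemma A.1 it is supermodular.

We have $g_{a,\pi}\le g$. If $\xi^a=\xi$ this is weak duality, and otherwise $g_{a,\pi}(x,\xi)\le g(x,\xi^a)-B_0\le g(x,\xi)$. If $\xi^a=\xi$, the minimax theorem gives $\max_\pi g_{a,\pi}(x,\xi)=g(x,\xi)$.

Since $|t_i|\le sM^2$, the function $g_{a,\pi}$ is $2sM^2$-Lipschitz in each $\pi_i$. Restrict each $\pi_i$ to a grid of mesh $\epsilon/(2s^2M^2)$, and let $\hat g$ be the maximum over this grid and over $a$. Since $\tau\le s$,
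$$g-\epsilon\le\hat g\le g .$$
The maximum has at most $(5s^2M^3/\epsilon)^\tau$ terms.

*Step (3): Solving the approximation.* Apply (B1) to $\hat g$. Its optimal decision is $\epsilon$-optimal for (1.1), and the optimal values differ by at most $\epsilon$. If $\tau=0$, then $\hat g=g$. ∎

The next lemma extracts a cost of one particular form from every pattern with a large hedging number.

**Lemma A.2.** *Suppose $\tau(G)\ge104m^4$, or $G$ has $m$ node-disjoint hedging paths. Then there are disjoint sets $C_1,C_2,\dots$ of random nodes, each of even size, whose union $C$ has size $2m$, with the following property. For every integer $Q\ge1$, some instance conforming to $G$ satisfies*
$$g(\xi)=\sum_{r\in C}\kappa_r\xi_r^2-\Theta(\xi),\qquad \Theta(\xi)=\sum_h\Big|\sum_{r\in C_h}\xi_r\Big|^{\nu_h},\tag{A.1}$$
*for all integer $\xi\in[-Q,Q]^N$, where $\kappa_r\in\{0,1,2\}$ and $\nu_h\in\{1,2\}$. Its functions have $O(Q)$ pieces, and its data are multiples of $1/2$ bounded by $4mQ$.*

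*Proof.*

*Step (1): Signs on trees.* Call a subtree of $G$ *admissible* if it contains a variable node, its random nodes have degree one, and its constraint nodes have degree two. In such a tree, each random node $r$ is attached to a variable node $j(r)$, either directly or through one constraint node.

Write $\operatorname{sg}$ for the sign of an edge. Choose $\sigma_j\in\{\pm1\}$ on the variable nodes so that
$$\operatorname{sg}(ij)\,\sigma_j=-\operatorname{sg}(ij')\,\sigma_{j'}$$
whenever a constraint node $i$ joins $j$ and $j'$ in the tree. This is possible because a tree has no cycles. Define the *type* of $r$ as $-\sigma_{j(r)}$ times the product of the edge signs between $r$ and $j(r)$.

Suppose the tree path from $r$ to $r'$ has $t$ variable nodes. The edge signs between $j(r)$ and $j(r')$ multiply to $(-1)^{t-1}\sigma_{j(r)}\sigma_{j(r')}$. The sign of the link is therefore minus the product of the two types. So it is a hedging path exactly when its ends have the same type.

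*Step (2): Finding the trees.* We seek node-disjoint subgraphs that contain $2m$ random nodes in total, with an even number in each. Each subgraph must be either an admissible tree whose random nodes have one type, or a hedging path $r,i,r'$ through a single constraint node. By Step (1), any $m$ disjoint hedging paths will do.

Suppose there are no $m$ disjoint hedging paths. By (B3), applied to the labels $\lambda$, a set $X$ of at most $50m^4$ nodes meets all hedging paths. Let $Y$ be the set of variable nodes in $X$. Apply Menger's theorem with unit capacities on random and constraint nodes and unlimited capacities on variable nodes. One of the following holds.

1. A set $X'$ of fewer than $4m+2|Y|$ random and constraint nodes meets every path from a random node to $Y$.
2. There are $4m+2|Y|$ paths from random nodes to $Y$, no two of which share a random or constraint node.

In the first case, $(X\setminus Y)\cup X'$ meets every hedging path. Then $\tau(G)<100m^4+4m\le104m^4$, contrary to the hypothesis.

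In the second case, shorten each path so that it contains only one random node. Start with the isolated nodes $Y$. Add the paths one at a time, following each from its random node until it first meets the current forest. This meeting occurs at a variable node. The result consists of $|Y|$ admissible trees with $4m+2|Y|$ random nodes in total.

A tree with $\ell$ random nodes has at least $\ell/2$ of one type, and these form at least $(\ell-2)/4$ disjoint pairs. Summing over the trees gives at least $m$ pairs. Keep $m$ of them. Delete every other random node, together with its adjacent constraint node if it has one.

*Step (3): Choosing the data.* Let the sets $C_h$ be the random nodes of the subgraphs found. Set all matrix entries and penalties outside these subgraphs to zero. On their edges, let the entries of $W$ and $V$ have absolute value $1$, and those of $U$ absolute value $2$. Let $c_j=0$ and $y_j\in[-\frac12,\frac12]$ for all $j$. Put
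$$\phi(t)=\max\{2at-a^2\mid a\in\mathbb Z,\ |a|\le2Q\}.$$
This function is even, and $\phi(a-\eta)=a^2-2a\eta$ for integers $|a|\le2Q$ and $|\eta|\le\frac12$. Use the penalty $\phi$ at constraint nodes adjacent to a random node. Use the penalty $4mQ|t|$ at constraint nodes between two variable nodes.

A hedging path $r,i,r'$ contributes
$$(\xi_r-\xi_{r'})^2=2\xi_r^2+2\xi_{r'}^2-(\xi_r+\xi_{r'})^2.$$
For a tree whose random nodes have type $\theta$, substitute $\eta_j=\theta\sigma_jy_j$. Its contribution is the minimum over $\eta$ of
$$\sum_{r\in C_h}\big(\kappa_r\xi_r^2-2\xi_r\eta_{j(r)}\big)+4mQ\sum_{j\sim j'}|\eta_j-\eta_{j'}|.$$
Here $j\sim j'$ means that a constraint node of the tree joins $j$ and $j'$. We have $\kappa_r=1$ if $r$ is attached through a constraint node, and $\kappa_r=0$ otherwise.

Replacing all $\eta_j$ by the value of any one of them increases the first sum by at most $4mQ\sum_{j\sim j'}|\eta_j-\eta_{j'}|$. A constant $\eta$ is therefore optimal, and the minimum equals $\sum_{r\in C_h}\kappa_r\xi_r^2-|\sum_{r\in C_h}\xi_r|$. ∎

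**Proof of Theorem 4.2.**

For a given $m$, take a pattern in $\mathcal G$ with $\tau\ge104m^4$ and use the cost (A.1). Give the random variables outside $C$ the support $\{0\}$. Pair up the nodes within each $C_h$, and write $\xi_C=(z,\bar z)$ with $z,\bar z\in\mathbb Z^m$. On integer points of $[-Q,Q]^C$, we have
$$\Theta(z,-z)=0,\qquad \Big(\sum_r\xi_r\Big)^2\le2mQ\,\Theta(\xi).\tag{A.2}$$

*Part (i).* Let $\Xi_r=\{-Q,\dots,Q\}$ for $r\in C$. Put $\delta=1/(2mQ)$ and
$$f_0(\xi)=\sum_r\kappa_r\xi_r^2-\delta\Big(\sum_r\xi_r\Big)^2.$$
By (A.2), $f_0\ge g$. Every mixed second difference of $f_0$ equals $-2\delta$. Hence $f_0$ remains submodular when it is lowered by $\delta$ at any one point.

On the points $(z,-z)$, the functions $f_0$ and $g$ agree and take integer values in $[0,4mQ^2]$. So some value $\gamma$ is taken on a set $D$ of at least
$$\frac{(2Q+1)^m-1}{4mQ^2+1}$$
such points with $z\ne0$.

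Impose the single constraint $\mathbb E[f]\le\gamma-\delta$. It is feasible for $f=f_0$. If $\gamma\ge1$, use the point $0$. If $\gamma=0$, then some $\kappa_r$ is zero, and we use $e_r$.

For $f=f_0$, the optimal value is at most $\gamma-\delta$. If $f_0$ is lowered by $\delta$ at a point of $D$, the Dirac measure at that point is feasible and the value is at least $\gamma$. An algorithm with error $\delta/3$ must therefore query every point of $D$ when run on $f_0$. For fixed $m$, this takes $\Omega(Q^{m-2})$ queries, while $s$, $M$ and $1/\epsilon$ are $O(Q^2)$. Since $m$ is arbitrary, (i) follows.

*Part (ii).* Let $H$ be a simple graph on $[n]$ and let $k\ge2$. We reduce from the question of whether $H$ has a $k$-clique.

*Step (1): Supports and target moments.* Put $R=kn$, $\Lambda=2R+1$, $Q=R(\Lambda+1)$ and $m=k+1+\binom{k+1}2$. Name the coordinates of $z$ as $z_0,\dots,z_k$ and $z_{ab}$ for $0\le a<b\le k$. The support of $z_0$ is $\{0,1\}$. For $a\ge1$, the support of $z_a$ is $\{0,\pm R\}\cup\pm[n]$.

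The support of $z_{ab}$ consists of the numbers $u+\Lambda v$ for the following *allowed* pairs $(u,v)$.

- If $a=0$, then either $u=1$ and $|v|\in[n]$, or $u=0$ and $v\in\{0,\pm R\}$.
- If $a\ge1$, then either $\{|u|,|v|\}$ is an edge of $H$, or $u,v\in\{0,\pm R\}$.

Define target moments by
$$\mathbb Ez_0=\mathbb Ez_0^2=\tfrac12,\qquad \mathbb Ez_a=\mathbb Ez_0z_a=0,\qquad \mathbb Ez_az_b=\tfrac12kn^2\,\mathbf 1[a=b]\qquad(a,b\ge1).$$
Extend them to all coordinates through the linear relations $z_{ab}=z_a+\Lambda z_b$ and $\bar z=-z$. This defines $\mu$ and $S$ in (2.1). The supports of $\bar z$ are the negatives of those of $z$.

Put $\rho_0=\sum_r\kappa_rS_{rr}$. Every distribution in the ambiguity set has $\mathbb Eg=\rho_0-\mathbb E\Theta$.

*Step (2): If $H$ has a $k$-clique, the optimal value is $\rho_0$.* Let $u\in[n]^k$ list the clique. We have
$$kn^2\mathrm{Id}-uu'=\sum_{a<b}u_au_b(e_a-e_b)(e_a-e_b)'+\sum_a\Big(kn^2-u_a\sum_bu_b\Big)e_ae_a'.$$
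The coefficients are nonnegative. Their sum is at most the trace, which is at most $R^2$. Divide them by $R^2$ and use them as the probabilities of $\pm R(e_a-e_b)$ and $\pm Re_a$, with both signs equally likely. Put the remaining probability at $0$. This gives a symmetric random vector $\zeta\in\{0,\pm R\}^k$ with second moment matrix $kn^2\mathrm{Id}-uu'$.

Let $(z_0,\dots,z_k)$ equal $(1,u)$, $(1,-u)$ or $(0,\zeta)$ with probabilities $\frac14,\frac14,\frac12$. Define the other coordinates by the linear relations. This distribution has the required supports and the target moments, and $\Theta=0$.

*Step (3): If $H$ has no $k$-clique, there is a gap.* Take any distribution in the ambiguity set, and put $E_{rr'}=\mathbb E\xi_r\xi_{r'}-S_{rr'}\ge0$. The entries of $S$ sum to zero, because they were defined through $\bar z=-z$. By (A.2),
$$\max_{r,r'}E_{rr'}\le\sum_{r,r'}E_{rr'}=\mathbb E\Big(\sum_r\xi_r\Big)^2\le2mQ\,\mathbb E\Theta .$$

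Let $\Delta=\sum_{a<b}(z_{ab}-z_a-\Lambda z_b)^2$. If $\Delta=0$, every pair $(z_a,z_b)$ is allowed, since $\Lambda>2R$. If also $z_0=1$, then $|z_1|,\dots,|z_k|$ form a clique. As there is none, $\Delta\ge z_0$ everywhere, so $\mathbb E\Delta\ge\frac12$.

On the other hand, $\mathbb E\Delta$ is linear in the second moments and vanishes at $S$. Its coefficients have absolute sum at most $m(\Lambda+2)^2$. Hence
$$\mathbb E\Theta\ge\frac1{4m^2Q(\Lambda+2)^2}.$$

*Step (4): Running time.* The numbers $m$ and $Q$ and the inverse of this gap are bounded by a fixed polynomial in $n$ and $k$. Enumerating $\mathcal G$ finds the pattern and its subgraphs in time depending only on $k$. A pseudo-polynomial algorithm would thus decide the clique problem in time $F(k)\,n^{O(1)}$ for a computable $F$. By (B6), this gives $\mathrm{FPT}=\mathrm W[1]$. ∎

**Proof of Corollary 4.1.**

The first case follows from Theorem 4.1. In the second case, fix a member of $\mathcal G$ that has a hedging path. The union of $m$ disjoint copies has $m$ disjoint hedging paths, so Lemma A.2 applies. The preceding reduction then runs in time polynomial in both $n$ and $k$. ∎

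**Proof of Theorem 4.3.**

If rows $i,i'$ conflict in column $j$, the link through $i,j,i'$ is a hedging path. Any set that meets all hedging paths therefore yields a vertex cover of no larger size. Conversely, a link that avoids a vertex cover passes each of its variable nodes through entries of opposite signs, so it is positive. This proves the formula for $\tau$.

Suppose $\tau\ge16m^2$. If some column has $2m$ nonzero entries of one sign, keep that column and those rows.

Otherwise, each column has at most $4m-2$ nonzero entries. Take a matching with $8m^2$ edges in the conflict graph, and choose a witnessing column for each edge. Draw an arc from one matching edge to another if the column of the first is nonzero in a row of the second. All outdegrees are at most $4m-4$. By Turán's theorem, some $m$ matching edges have no arcs between them. Keep their rows and columns.

In both cases, the kept submatrix consists of disjoint stars, each with one column and entries of one sign. Fix all other variables at zero and set all other penalties to zero. Give the kept variables zero cost and the range $[-\frac12,\frac12]$. For a kept row $i$ with column $j$, use the penalty $\phi(t/|W_{ij}|)$ and write $\xi_i=|W_{ij}|\hat\xi_i$.

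As a function of $\hat\xi$, the cost has the form (A.1). Positive rescaling of the coordinates preserves submodularity and the form of (2.1), and the scale factors depend only on $W$. The proof of Theorem 4.2 now applies. ∎

**Proof of Theorem 4.4.**

*Step (1): The recourse problem.* Use multipliers $u_j,v_j\in[-1,1]$ for $0\le j<n$, and put $u_n=v_n=0$. Let $\mathcal D$ be the polytope defined by $u_0+v_0=0$ and, for $0\le j<n$,
$$\alpha_j:=u_{j+1}-\max(u_j,v_j)+2^{-j-1}\ge0,\qquad \beta_j:=\min(u_j,v_j)+2^{-j-1}-v_{j+1}\ge0.$$
Step (2) shows that $\mathcal D$ is nonempty.

With $\pi=(u,v)$, the displayed conditions are linear inequalities $c_e+W_e'\pi\ge0$, where each $W_e$ is a column of a network matrix. Introduce a variable $y_e\ge0$ of unit cost $c_e$ for each inequality, and a free variable of zero cost for the equation. By duality,
$$g(\xi):=\min_y\big\{c'y+\|Wy+\xi\|_1\big\}=\max_{\pi\in\mathcal D}\xi'\pi .$$
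For the supports below, this linear program has optimal solutions of polynomial encoding length. We may therefore impose finite bounds on $y$. The column of the equation creates a hedging path, and deleting the constraint of $u_0$ removes all of them. Thus $\tau=1$.

For signs $\chi_j,\psi_j\in\{\pm1\}$, define $\xi$ by
$$\xi'\pi=\sum_{j=0}^{n-1}3^{-j}\big(\chi_ju_j+\psi_jv_j-u_{j+1}+v_{j+1}\big).$$
Each coordinate of $\xi$ is an increasing affine function of its own sign.

*Step (2): $g(\xi)\le\rho_0:=\sum_{j<n}6^{-j}$, with equality exactly when $\psi=-\chi$.* Put $\delta_j=\alpha_j+\beta_j$. On $\mathcal D$, we have
$$u_{j+1}-v_{j+1}=|u_j-v_j|-2^{-j}+\delta_j,\qquad |u_j+v_j|\le\sum_{i<j}\delta_i .$$
The second relation follows from $u_{j+1}+v_{j+1}=u_j+v_j+\alpha_j-\beta_j$. Also,
$$\chi_ju_j+\psi_jv_j\le|u_j|+|v_j|\le|u_j-v_j|+|u_j+v_j|.$$
Combining these relations gives
$$\xi'\pi\le\sum_j3^{-j}\Big(2^{-j}-\delta_j+\sum_{i<j}\delta_i\Big)\le\rho_0-\frac12\sum_j3^{-j}\delta_j .$$

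If $\xi'\pi=\rho_0$, all $\delta_j$ vanish. Then $v_j=-u_j$ and $|u_j|=u_{j+1}+2^{-j-1}$. Downward induction from $u_n=0$ gives $0<|u_j|<2^{-j}$ for $j<n$. Equality then requires $\chi_j=\operatorname{sign}(u_j)=-\psi_j$.

Conversely, if $\psi=-\chi$, set $u_j=\chi_j(u_{j+1}+2^{-j-1})$ and $v_j=-u_j$. This point lies in $\mathcal D$ and has value $\rho_0$.

*Step (3): The reduction.* By (B6), it is NP-hard to decide whether given numbers $a_j$ and $a_{ij}$ are the first and cross moments of a random sign vector. Impose
$$\mathbb E\chi_j=a_j,\qquad \mathbb E\psi_j=-a_j,\qquad \mathbb E\chi_i\chi_j\ge a_{ij},\qquad \mathbb E\chi_i\psi_j\ge-a_{ij}\qquad(i\ne j),$$
with trivial bounds on the remaining pairs. In terms of $\xi$, this is a set of the form (2.1).

By Step (2), the value $\rho_0$ is attained exactly when the set contains a distribution with $\psi=-\chi$ almost surely. This happens exactly when the given moments are realizable.

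Finally, the optimal value comes from a linear program with polynomially many constraints and data of polynomial encoding length. It therefore has polynomial encoding length, and polynomially many digits of accuracy suffice to compare it with $\rho_0$. ∎

**Proof of Theorem 5.1.**

Let $w'\pi=\omega$ on $\Pi$. The system $w\ge1$, $w'(\pi-\hat\pi)=0$ for $\pi,\hat\pi\in\Pi$ has coefficients in $\{0,\pm1\}$. We may thus take $w$ of encoding length polynomial in $N$.

*Step (1): Hashing the solutions.* Since $|\Pi|>2^{k^2}$, we have $N>k^2$. Fix a set $F$ of $2\binom k2+1\le k^2$ coordinates. Let $\Pi_0$ be a largest subset of $\Pi$ whose members agree on $F$, and call their common values $\pi^0_r$. Then $|\Pi_0|>(2n)^{2k}$.

Take a prime $q\in[n,2n]$, and regard the vertices of $H$ as elements of $\mathbb Z_q$. Choose $h_a\in\{0,\dots,q-1\}^N$ and $o_a\in\mathbb Z_q$ independently and uniformly for $a\in[k]$. Put
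$$v_a(\pi)=h_a'\pi+o_a \bmod q .$$
The vectors $v(\pi)\in\mathbb Z_q^k$ are uniform and pairwise independent. By Chebyshev's inequality, a given vector is missed by all $\pi\in\Pi_0$ with probability at most $q^k/|\Pi_0|$. Since $q^{2k}<|\Pi_0|$, some choice makes $v$ map $\Pi_0$ onto $\mathbb Z_q^k$. Fix that choice.

Put $Q=(qN)^2$. For each pair $e=(a,b)$ with $1\le a<b\le k$, define the linear function
$$\ell_e(\pi)=h_a'\pi+qN\,h_b'\pi\in\{0,\dots,Q-1\}.$$
Its value determines $v_a(\pi)$ and $v_b(\pi)$. Let $A_e(\ell)$ be $1$ if the pair decoded from $\ell$ is an edge of $H$, and $0$ otherwise.

*Step (2): Supports and moments.* For $r\notin F$, let $\xi_r=w_rz_r$ with $z_r\in\{0,1\}$. For $r\in F$, put $z_r=\pi_r^0$ and
$$\xi_r=w_r\Big(\pi^0_r+\frac{\zeta_r}{4Q}\Big).$$
The variables $\zeta_r$ for $r\in F$ are the following, with one $u_e$ and one $t_e$ for each pair $e$:
$$\theta\in\{0,1\},\qquad u_e\in\{0,1\},\qquad t_e\in\{\ell+QA_e(\ell)\mid0\le\ell<Q\}.$$

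In the *reference distribution*, $z$ is uniform on $\Pi_0$, $u_e=A_e(\ell_e(z))$ and $t_e=\ell_e(z)+Qu_e$. The ambiguity set imposes these conditions.

- The means and variances of $z_r,u_e,t_e$ equal their reference values.
- The cross moments of $(z_r,z_{r'})$, $(z_r,u_e)$, $(z_r,t_e)$ and $(u_e,t_e)$ are at least their reference values.
- $\mathbb E\theta=\mathbb E\theta^2=1/|\Pi_0|$, and $\mathbb E\theta u_e\ge1/|\Pi_0|$ for all $e$.

All other pairs get trivial bounds. In terms of $\xi$, this is a set of the form (2.1).

The advice consists of $w$, $\omega$, $F$, $\pi^0$, the hash function and $|\Pi_0|$. It also lists, for all $r,r',e,\ell$, how many $\pi\in\Pi_0$ satisfy each of the conditions
$$\pi_r=\pi_{r'}=1;\qquad \ell_e(\pi)=\ell;\qquad \ell_e(\pi)=\ell\text{ and }\pi_r=1 .$$
This has length polynomial in $N$ and $n$ and does not depend on $H$. Together with $H$, it gives all the required moments in polynomial time.

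*Step (3): The cost forces $z\in\Pi_0$.* Define the affine function
$$\bar g=\frac{w'z+\omega}2+\sum_{r\in F}\frac{w_r\zeta_r\pi_r^0}{4Q}.$$
For every $\pi\in\Pi$,
$$\xi'\pi=\bar g-\frac12\sum_rw_r|z_r-\pi_r|+\sum_{r\in F}\frac{w_r\zeta_r}{4Q}(\pi_r-z_r).$$
Since $0\le\zeta_r<2Q$, we have $g\le\bar g$, with equality exactly when $z\in\Pi_0$. The means determine $\rho_0:=\mathbb E\bar g$. Thus a distribution in the ambiguity set has $\mathbb Eg\ge\rho_0$ exactly when $z\in\Pi_0$ almost surely.

*Step (4): Equivalence with the clique problem.* Suppose $H$ has a $k$-clique. Choose $\pi^*\in\Pi_0$ such that $v(\pi^*)$ lists it. The reference distribution with $\theta=\mathbf 1[z=\pi^*]$ lies in the ambiguity set and attains $\rho_0$.

Conversely, take a distribution in the ambiguity set with $z\in\Pi_0$ almost surely. The sum $\sum_{r\notin F}w_rz_r$ is constant on $\Pi_0$. Hence, for each $\eta$ among $z_{r'},u_e,t_e$,
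$$\sum_{r\notin F}w_r\big(\mathbb Ez_r\eta-\mathbb E_{\rm ref}z_r\eta\big)=0 .$$
Every term is nonnegative, so all these moments equal their reference values.

Now expand $\mathbb E(t_e-\ell_e(z)-Qu_e)^2$. The only moment that may differ from its reference value is $\mathbb Et_eu_e$. It has a negative coefficient and is at least its reference value. The expectation is therefore at most zero, and $t_e=\ell_e(z)+Qu_e$ almost surely. The support of $t_e$ then forces $u_e=A_e(\ell_e(z))$.

Finally, $\mathbb E\theta u_e\ge\mathbb E\theta>0$ implies that all $u_e$ equal $1$ on the event $\theta=1$, which has positive probability. On this event, $v_1(z),\dots,v_k(z)$ form a clique. ∎

**Proof of Corollary 5.1.**

If the number of paths is polynomially bounded, list them and apply (B1).

Otherwise, for every $k$, the family has members with arbitrarily large $N$ and
$$|\Pi|\ge N^{3k}>2^{k^2}(2N)^{2k}.$$
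Apply Theorem 5.1 with $n=N$. Given a polynomial time algorithm, we can build the advice and the description of $\Pi$ into a circuit. For every $k$, this gives $k$-clique circuits of size $n^c$ for infinitely many $n$, with $c$ independent of $k$. This contradicts (C). ∎

### Appendix B: Review of known results

**(B1)** [18, Theorems 4.1 and 4.2]. Assume (A1)–(A3). Let $g$ be the maximum of a list of functions that are convex in $x$ and supermodular in $\xi$, with polynomial time oracles for values and for subgradients in $x$. Then (1.1) is solvable in time polynomial in the input size and the length of the list.

**(B2)** [18, remark (b) after Theorem 4.3]. For finite supports, nonemptiness of a set defined by univariate constraints and bivariate submodular constraints can be tested in polynomial time. This includes (2.1).

**(B3)** [23]. Let the edges of an undirected graph be labeled by elements of an abelian group, and let $A$ be a set of nodes. An $A$-path has two distinct ends in $A$ and no other node in $A$. For every $m\ge1$, either there are $m$ node-disjoint $A$-paths with nonzero label sums, or a set of at most $50m^4$ nodes meets all such paths.

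**(B4)** [3]. One can decide in polynomial time whether all paths between two given nodes of an undirected graph have length divisible by four.

**(B5)** See [16]. For an invertible symmetric matrix $K$,
$$(K^{-1})_{uv}=\sum_P(-1)^{|P|-1}\Big(\prod_{e\in P}K_e\Big)\frac{\det K_{-P}}{\det K}.$$
The sum is over the paths from $u$ to $v$ in the graph of nonzero off-diagonal entries, with the one-node path used when $u=v$. Here $|P|$ is the number of nodes of $P$, and $K_{-P}$ omits their rows and columns. The empty determinant is $1$.

**(B6)** The clique problem is NP-complete, and it is W[1]-complete when parameterized by the clique size [10]. Deciding whether given numbers are the marginal and pairwise probabilities of a Bernoulli vector is NP-complete [20]. An affine change of variables gives the same statement for sign vectors.
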